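# Exact Privacy Recuperation in Langevin Unlearning: The Worst Case Is One-Dimensional

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin unlearning removes data by continuing projected noisy gradient descent on the updated dataset. Chien, Wang, Chen and Li proved that its Rényi privacy loss decays geometrically, even for non-convex losses. Without strong convexity, however, their rate is exponentially small in the inverse step size. We determine the exact worst-case decay in Gaussian differential privacy. For every number of steps and every initial privacy level, it is attained by an explicit one-dimensional chain. The resulting Rényi guarantee needs no log-Sobolev inequality. Its rate is independent of the Rényi order and, per unit of time, does not degenerate with the step size. Its dependence on the number of unlearning steps and on the dataset size is optimal. The result covers mini-batches, non-smooth losses and unlimited sequential requests. It also closes the gap in the best known mixing bounds for non-convex projected Langevin Monte Carlo.

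## 1 Introduction

A user who withdraws their data may also ask that deployed models stop reflecting it. Retraining meets this request at a high cost. Approximate unlearning asks for a cheaper update whose output is statistically hard to tell apart from a retrained model.

Chien et al. [1] showed that projected noisy gradient descent (PNGD) can serve for both learning and unlearning. Let $\eta$ be the step size, $2\eta\sigma^2$ the noise variance and $R$ the radius of the domain. Their main result [1, Theorem 3.2] says that $K$ unlearning steps reduce a Rényi privacy loss $\varepsilon_0$ of order $\alpha$ to
$$\varepsilon\le \exp\Big(-\frac1\alpha\sum_{k<K}R_k\Big)\varepsilon_0 .$$
They call this effect *privacy recuperation*. For convex and non-convex losses, the log-Sobolev constants that they supply for the trained model give $R_k\le e^{-2R^2/(\eta\sigma^2)}$. They ask for a better rate. We find the optimal one.

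### 1.1 Our Contributions

Our main result, Theorem 3.2, is that $K$ steps of PNGD contract a normalized Gaussian privacy parameter by a factor $\theta_K$. This factor is the expected sign of a scalar chain after $K$ steps. The bound holds in every dimension and is attained in dimension one.

We then show that $\theta_K\le e^{1-K/N}$, where $N=\sum_{k\ge0}\theta_k$, and we estimate $N$ from both sides (Theorem 3.3). For $M$-Lipschitz losses and $n$ data points, removing one point has privacy loss
$$\varepsilon\le\theta_K^2\,\varepsilon_0,\qquad \varepsilon_0=\frac{4\alpha M^2\,\eta N}{\sigma^2n^2},$$
for all $\alpha>1$ at once (Theorem 3.4). The product $\eta N$ stays bounded as $\eta\to0$. The dependence $\theta_K^2/n^2$ is attained by an actual pair of adjacent datasets (Proposition 3.5).

The table compares the number of steps that certify a small loss $\varepsilon$ for $L$-smooth non-convex problems. Here $\eta L\le1$ and $\beta=\frac{LR^2}{2\sigma^2}(1+\frac{\eta L}2)\ge2$. Universal constants are omitted, and $\varepsilon_0$ denotes each paper's own initial bound.

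| Analysis | Certified number of steps |
|---|---|
| Chien et al. [1] | at least $\alpha\, e^{2R^2/(\eta\sigma^2)}\log\frac{\varepsilon_0}{\varepsilon}$ |
| Daeijavad and Asoodeh [3] | $\frac{\beta\log\beta}{\eta L}\cdot\frac{e^\beta}{\sqrt\beta}\,\big(\alpha^2\beta+\log\frac1\varepsilon\big)$ |
| This work | $\big(\frac1{\eta L}+\beta\big)\frac{e^\beta}{\sqrt\beta}\,\big(1+\log\frac{\min(\varepsilon_0,\alpha)}{\varepsilon}\big)$ |

The factor in front of the last parenthesis is optimal for every such step size.

### 1.2 Related Works

**Unlearning with privacy guarantees.** The companion paper [2] of [1] treats mini-batches under convexity. Benarroch et al. [4] give Gaussian guarantees for long request sequences, under strong convexity and against a counterfactual reference. Other certified non-convex methods use different algorithms [5, 6]. We keep the algorithm and the retraining reference of [1].

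**Differential privacy of noisy gradient methods.** Privacy amplification by iteration [7] gives last-iterate bounds that are uniform in the training time [8, 9]. For convex losses these are of order $\alpha MR/(n\sigma^2)$. Ours is of order $\alpha (MR/(n\sigma^2))^2$ when $\eta\sigma^2\le R^2$, which is smaller once $n\gg MR/\sigma^2$. Convergent non-convex bounds appear in [10, 11]. Bravo et al. [12] describe the gradient map by a modulus of continuity, and we adopt that description.

**Sampling literature.** The closest work is by Daeijavad and Asoodeh [3], whose parameter $\Lambda$ is our $8\beta$. They bound one block of steps by Gaussian shifts and then iterate a contraction coefficient. For fixed $\eta L$, they place the total variation mixing time between $\sqrt\beta e^\beta$ and $\sqrt\beta e^\beta\log\beta$. The exponent $\beta$ and the concave quadratic hard instance are therefore theirs. We prove that this instance is exactly extremal, and we remove the logarithm. For small steps we gain a factor $\beta\log\beta$, and in Rényi divergence we replace $\alpha^2\beta$ by $\log\alpha$. For continuous-time diffusions that are dissipative at long range, exponentially decaying Rényi bounds were obtained in [13, 14]. The bounds of [14] are linear in $\alpha$, at a rate given by a log-Sobolev estimate.

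**Origins of the technique.** Reduction to one dimension is classical for total variation and $W_1$, through reflection coupling [15, 16]. Its analytic form is the two-point maximum principle of Andrews and Clutterbuck [17]. Transforming a heat flow by the Gaussian quantile function is the device behind Borell's proof of Ehrhard's inequality [18] and the isoperimetric Harnack inequality [19]. Our key lemma combines these two ideas. From it we derive a Gaussian analogue of the contraction theorems of Dobrushin and Birkhoff. We have not found either statement in earlier work.

Section 2 fixes the setting and Section 3 states the results. The main proofs are in the appendices.

## 2 Preliminaries and Problem Setup

Let $\mathcal C\subset\mathbb R^d$ be closed and convex with diameter $2R\in(0,\infty)$, for example a ball of radius $R$. Let $\Pi_{\mathcal C}$ be the projection onto it. A dataset $\mathcal D=(\mathbf d_i)_{i\le n}$ has objective $f_{\mathcal D}=\frac1n\sum_if(\cdot;\mathbf d_i)$, and we assume $\|\nabla f(\cdot;\mathbf d)\|\le M$ on $\mathcal C$. With $\tau^2=2\eta\sigma^2$, PNGD is
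$$x_{t+1}=\Pi_{\mathcal C}\big(h_{\mathcal D}(x_t)+\tau W_t\big),\qquad h_{\mathcal D}(x)=x-\eta\nabla f_{\mathcal D}(x),\qquad W_t\overset{\rm iid}\sim\mathcal N(0,I_d).\tag{1}$$
We write $P_{\mathcal D}$ for its kernel. Since $h_{\mathcal D}$ is bounded, $P_{\mathcal D}$ strictly contracts total variation (TV). It therefore has a unique stationary law $\nu_{\mathcal D}$.

As in [1], learning outputs a sample of $\nu_{\mathcal D}$. When the dataset changes to $\mathcal D'$, unlearning runs $K$ steps on $\mathcal D'$, so its output has law $\rho_K=\nu_{\mathcal D}P_{\mathcal D'}^K$. Two datasets are *$S$-adjacent* if they differ in at most $S$ entries. We write $\rho(g)=\int g\,d\rho$.

### 2.1 Privacy Definitions for Learning and Unlearning

Let $D_\alpha$ be the Rényi divergence and $d_\alpha(\rho,\nu)=\max\{D_\alpha(\rho\|\nu),D_\alpha(\nu\|\rho)\}$. Learning is $(\alpha,\varepsilon_0)$-RDP if $d_\alpha(\nu_{\mathcal D},\nu_{\mathcal D'})\le\varepsilon_0$ for all adjacent datasets. It achieves $(\alpha,\varepsilon)$-Rényi unlearning (RU) if $d_\alpha(\rho_K,\nu_{\mathcal D'})\le\varepsilon$ for all such pairs. We work with a stronger notion. Let $\Phi$ be the standard normal distribution function.

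**Definition 2.1 (Gaussian distance).** For $p,q\in[0,1]$ let $\mathsf G(p,q)=|\Phi^{-1}(p)-\Phi^{-1}(q)|\in[0,\infty]$, with $\mathsf G(p,p)=0$. For probability measures let
$$\mathsf G(\rho,\nu)=\sup_A\mathsf G\big(\rho(A),\nu(A)\big).$$
The normalized distance is $\bar{\mathsf G}=\gamma(\mathsf G)\in[0,1]$, where $\gamma(\mu)=2\Phi(\mu/2)-1$.

The condition $\mathsf G\le\mu$ is exactly $\mu$-Gaussian differential privacy (GDP) [20] for the pair. Unlike $d_\alpha$, the distance $\mathsf G$ satisfies the triangle inequality. We use three facts. The first two are from [20].

**(F1)** If $\mathsf G(\rho,\nu)\le\mu<\infty$, then some Markov kernel maps $\mathcal N(\mu,1)$ to $\rho$ and $\mathcal N(0,1)$ to $\nu$ (Blackwell's theorem). Hence every $f$-divergence of $(\rho,\nu)$ is at most that of the Gaussian pair. In particular $d_\alpha\le\alpha\mathsf G^2/2$ and $\mathrm{TV}\le\bar{\mathsf G}\le\mathsf G$.

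**(F2)** Suppose two processes start from the same law and take $B$ Gaussian steps of covariance $\tau^2I_d$. If, given the same past, their means at step $t$ differ by at most $s_t$, then any common function of their paths has $\mathsf G\le(\sum_ts_t^2)^{1/2}/\tau$.

**(F3)** For $\theta\in[0,1]$, the set $\mathcal B_\theta=\{(p,q)\in[0,1]^2:\bar{\mathsf G}(p,q)\le\theta\}$ is closed and convex.

For (F3), the case $\theta=1$ is trivial. If $\theta=\gamma(\mu)<1$, the set is $\{p\le J(q),\ q\le J(p)\}$ with $J(q)=\Phi(\Phi^{-1}(q)+\mu)$. The function $J$ is continuous, and it is concave because $J'(q)=e^{-\mu\Phi^{-1}(q)-\mu^2/2}$ is nonincreasing.

## 3 Exact Privacy Recuperation: Main Results

### 3.1 The Model Chain and General Idea

**Definition 3.1 (Expansion and model chain).** Let $\psi:\mathbb R\to\mathbb R$ be odd, nondecreasing, and continuous away from $0$. A Borel map $h:\mathcal C\to\mathbb R^d$ has *expansion* $\psi$ if
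$$\tfrac12\|h(x)-h(x')\|\le\psi\big(\tfrac12\|x-x'\|\big)\quad\text{for all }x,x'\in\mathcal C.$$
The *model chain* is $Y_{k+1}=\Pi_{[-R,R]}(\psi(Y_k)+\tau Z_k)$, with $Z_k$ iid standard normal. We set
$$\theta_K(r)=\mathbb E[\operatorname{sgn}Y_K\mid Y_0=r],\qquad\theta_K=\theta_K(R),\qquad N=\sum_{k\ge0}\theta_k .$$

The standard Lipschitz estimates for a gradient step give the following expansions in the three settings of [1]. In each setting the model chain is itself PNGD on $[-R,R]$, for a loss $f_\psi$ of the same class.

| Setting | $\psi(r)$ for $r>0$ | Extremal loss $f_\psi$ |
|---|---|---|
| 1) $L$-smooth | $r+\eta\min(Lr,M)$ | $f_\psi'(x)=-\Pi_{[-M,M]}(Lx)$ |
| 2) also convex, $\eta\le2/L$ | $r$ | $0$ |
| 3) also $m$-strongly convex, $\eta\le1/L$ | $(1-\eta m)r$ | $mx^2/2$ |

In setting 3, the assumptions force $mR\le M$. Without smoothness, for example with clipped gradients, $\psi(r)=r+\eta M$ is always valid.

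The adversary's best case is two mirror-image runs, pushed apart as fast as $\psi$ allows and then tested by their sign. Reflection coupling suggests this for total variation. We show that the same constant controls every test, including tests with very small error probabilities. These are the tests that determine Rényi divergences of high order.

### 3.2 Unlearning Guarantees

**Theorem 3.2 (Exact privacy recuperation).** Let $\mathcal K$ be the kernel of $K$ steps $y_{k+1}=\Pi_{\mathcal C}(h_k(y_k)+\tau W_k)$, where each $h_k$ has expansion $\psi$. The sequence $(h_k)$ may be random, provided it is independent of the starting point and the noise. If $\rho,\nu$ are supported in a common subset of $\mathcal C$ of diameter at most $2r$, then
$$\bar{\mathsf G}(\rho\mathcal K,\nu\mathcal K)\le\theta_K(r)\,\bar{\mathsf G}(\rho,\nu).\tag{2}$$
In particular, for all laws $\rho,\nu$ on $\mathcal C$,
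$$\mathsf G(\rho\mathcal K,\nu\mathcal K)\le\min\{\theta_K\,\mathsf G(\rho,\nu),\ \gamma^{-1}(\theta_K)\}.\tag{3}$$
For every $K\ge0$, $r\in(0,R]$ and $t\in[0,1]$, the model chain attains equality in (2) at a pair with $\bar{\mathsf G}(\rho,\nu)=t$.

The constant $\theta_K$ can be computed by $K$ one-dimensional convolutions. The next theorem gives closed-form estimates.

**Theorem 3.3 (The recuperation rate).** For every $\psi$, we have $N<\infty$ and $\theta_K\le e^{1-K/N}$. Moreover:

1) In the smooth non-convex setting, put
$$a=\log(1+\eta L),\qquad\beta=\frac{LR^2}{2\sigma^2}\Big(1+\frac{\eta L}2\Big),\qquad\Gamma=2\int_0^{\sqrt\beta}\!e^{z^2}\!\int_0^ze^{-x^2}dx\,dz\le e^\beta-1.$$
Then $N\le2(3+a\beta)(1+\Gamma/a)$. If $M\ge LR$, then also $\theta_K\ge\max\{e^{-3a/(2\Gamma)},\operatorname{erf}\sqrt\beta\}^K$.

2) In the convex setting, $N\le2+R^2/(\eta\sigma^2)$ and $\theta_K\ge\exp(-\pi^2\eta\sigma^2K/(4R^2))$.

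3) In the strongly convex setting, with $c=1-\eta m$ and $K\ge1$,
$$\gamma^{-1}(\theta_K(r))\le\frac{2rc^K}{\tau}\sqrt{\frac{1-c^2}{1-c^{2K}}}.$$

4) If $\psi(r)\le r+\eta M$ for $r>0$, and $\eta M\le R$, then $\eta N\le\frac{2R}{M}\big/\Phi\big(-\frac{3\sqrt{MR}}{2\sigma}\big)$.

Part 3 recovers the known bound of amplification by iteration [9] and is included for completeness.

In part 1, suppose $\beta\ge1$, $\eta L\le1$ and $M\ge LR$. Then $a\asymp\eta L$, $\Gamma\asymp e^\beta/\sqrt\beta$ and $-\log\operatorname{erf}\sqrt\beta\asymp e^{-\beta}/\sqrt\beta$. A bound $\theta_K\ge e^{-\lambda K}$ implies $N\ge1/\lambda$. The two estimates therefore match, with universal constants:
$$N\asymp\Big(\frac1{\eta L}+\beta\Big)\frac{e^\beta}{\sqrt\beta},\qquad e^{-CK/N}\le\theta_K\le e^{1-K/N}.\tag{4}$$
By (2), PNGD is within $\theta_K$ of stationarity in TV. The model chain started at $R$ is at distance at least $\theta_K/2$ from its symmetric stationary law. So the worst-case mixing time has order $N$, which closes the gap in [3].

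**Initial guarantees.** The same contraction controls the learning process. From now on, every $h_{\mathcal D}$ is assumed to have expansion $\psi$.

**Theorem 3.4 (Learning and unlearning guarantees).** Let $\mathcal D,\mathcal D'$ be $S$-adjacent, and put
$$\mu_0=\frac{2SM\sqrt{2\eta N}}{n\sigma}.$$
Then $\mathsf G(\nu_0P_{\mathcal D}^T,\nu_0P_{\mathcal D'}^T)\le\mu_0$ for every initial law $\nu_0$ and every $T$, and $\mathsf G(\nu_{\mathcal D},\nu_{\mathcal D'})\le\mu_0$. Consequently $\mathsf G(\rho_K,\nu_{\mathcal D'})\le\min\{\theta_K\mu_0,\gamma^{-1}(\theta_K)\}$, and for all $\alpha>1$,
$$d_\alpha(\rho_K,\nu_{\mathcal D'})\le\frac{4\alpha S^2M^2\,\eta N}{\sigma^2n^2}\,\theta_K^2 .\tag{5}$$

For example, take a non-convex problem with $L=M=R=\sigma=S=1$ and $\eta=0.01$. The rate per step certified in [1] is below $e^{-200}$. Theorem 3.3 gives $N<410$, so (5) gives $\varepsilon\le122\,\alpha n^{-2}e^{-K/205}$.

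The equality case of Theorem 3.2 uses initial laws that need not arise from training. Training does not change the dependence on $K$ and $n$.

**Proposition 3.5 (Lower bound on actual datasets).** In settings 1 and 2 there are a one-dimensional loss of the given class and a constant $c_0=c_0(\eta,\sigma,M,R)>0$ with the following property. For every $n$, some $1$-adjacent pair satisfies, for all $K\ge0$ and $\alpha>1$,
$$\mathsf G(\rho_K,\nu_{\mathcal D'})\ge c_0\theta_K/n,\qquad d_\alpha(\rho_K,\nu_{\mathcal D'})\ge c_0^2\theta_K^2/n^2 .$$

The theorem in [1] starts from an RDP guarantee at a single order. The optimal rate is available under that hypothesis too.

**Corollary 3.6 (From RDP to RU).** If learning is $(\alpha,\varepsilon_0)$-RDP for some $\alpha>1$, then $K$ unlearning steps achieve $(\alpha,\varepsilon)$-RU with $\varepsilon\le\min\{1,40\alpha^2\theta_K^2\}\,\varepsilon_0$.

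The order $\alpha$ thus costs $O(N\log\alpha)$ additional steps, whereas in [1] it multiplies the number of steps.

### 3.3 Practical Aspects

**Insufficient training.** Suppose learning and retraining both stop after $T$ steps. Insert the law $\nu_0P_{\mathcal D'}^{T+K}$ between the two outputs. Theorem 3.4 and (3) then give
$$\mathsf G(\nu_0P_{\mathcal D}^TP_{\mathcal D'}^K,\ \nu_0P_{\mathcal D'}^T)\le\theta_K\mu_0+\gamma^{-1}(\theta_T).$$

**Sequential and batch unlearning.** The recursion in [1] doubles the Rényi order at each request. With $\mathsf G$, a fixed budget per request suffices.

**Corollary 3.7 (Sequential unlearning).** Let $\mathcal D_0,\mathcal D_1,\dots$ be a fixed sequence whose consecutive members are $S$-adjacent. Run $K\ge N(1+\log(1+\mu_0/\mu))$ steps per request. Then the law $\bar\nu_j$ after request $j$ satisfies $\mathsf G(\bar\nu_j,\nu_{\mathcal D_j})\le\mu$ for every $j$.

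*Proof.* The claim is trivial for $j=0$. If it holds for $j-1$, then $\mathsf G(\bar\nu_{j-1},\nu_{\mathcal D_j})\le\mu+\mu_0$. By (3), the distance after request $j$ is at most $e^{1-K/N}(\mu+\mu_0)\le\mu$. ∎

**Mini-batches.** Theorem 3.2 applies to any batch schedule chosen independently of the noise and the starting point, provided each batch map has expansion $\psi$. For cyclic batches of size $b\mid n$ and $S=1$, Appendix D gives
$$\mu_0=\frac{2M}\sigma\sqrt{2\eta\Big(\frac N{nb}+\frac1{b^2}\Big)}.$$
The upper bounds stated in terms of $\mu_0$ then hold when each phase consists of whole epochs.

## 4 Conclusions and Future Directions

The worst-case privacy recuperation of PNGD equals that of a scalar chain. This gives the optimal rate for Langevin unlearning under the convexity and smoothness assumptions of [1].

**The initial privacy loss.** In the non-convex setting, $\mu_0$ contains a factor of about $e^{\beta/2}$. Gibbs measures have no such factor [1, Appendix E]. We do not know whether it is needed at a fixed step size.

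**Structured losses.** By (4), the factor $e^\beta$ in the number of steps is unavoidable for the smooth Lipschitz class. Faster certificates need further assumptions. Any assumption that lowers $\psi$ can be used directly in Theorem 3.2.

## Appendix A. Limitations

Exactness refers to the worst case over dimensions, domains, losses and initial laws. A particular problem may forget faster. The constant $c_0$ in Proposition 3.5 is far smaller than the prefactor in (5), so we claim optimality of (5) only in $K$ and $n$. As in [1], requests are non-adaptive and the guarantee concerns the current model alone. We report no experiments.

## Appendix B. Proof of Theorem 3.2

### B.1 Proof Sketch

Fix an event and regard its probability as a function of the starting point. We follow this function backward through the iterations and track its modulus of continuity in $\bar{\mathsf G}$. The gradient map and the projection act on the modulus by composition. Lemma B.1 shows that the noise acts on it by the one-dimensional heat flow. These three operations form one step of the model chain, which settles the case of point masses. Lemma B.2 passes to general initial laws.

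### B.2 Formal Proof

Let $H_t$ denote convolution with $\mathcal N(0,tI)$ in any dimension, and let $\phi_t$ be the density of $\mathcal N(0,t)$. For a bounded odd function $v$ on $\mathbb R$,
$$H_tv(r)=\int_0^\infty v(z)\big(\phi_t(z-r)-\phi_t(z+r)\big)dz,\tag{6}$$
and this kernel is nonnegative for $r\ge0$.

Let $\mathcal W$ be the set of odd nondecreasing functions $w:\mathbb R\to[-1,1]$ that are continuous away from $0$. It is preserved by $H_t$. A $[0,1]$-valued function $g$ has *modulus* $w\in\mathcal W$ if
$$\bar{\mathsf G}(g(x),g(x'))\le w\big(\tfrac12\|x-x'\|\big)\quad\text{for all }x,x'.$$
By (F3), averages and pointwise limits of functions with modulus $w$ have modulus $w$.

**Lemma B.1 (Heat flow comparison).** If a Borel function $g:\mathbb R^d\to[0,1]$ has modulus $w\in\mathcal W$, then $H_tg$ has modulus $H_tw$ for every $t>0$.

*Proof. Step 1: regularization.* For $\delta\in(0,\frac12)$ let $g_\delta=\delta+(1-2\delta)H_\delta g$. This is an average of translates of $g$ and the constant $\frac12$, so it has modulus $w$. Also $H_tg_\delta\to H_tg$ pointwise as $\delta\to0$. We may therefore assume that $g$ is Lipschitz with values in $[\delta,1-\delta]$.

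Then $\Phi^{-1}\circ g$ is Lipschitz. For a large enough $A_0$, the function $g$ also has the modulus given on $r\ge0$ by $\min\{w(r),A_0r,1-2\delta\}$. By (6), it suffices to treat this smaller modulus. So we may assume that $w$ is continuous and $|w|\le1-2\delta$.

*Step 2: the equations.* Define
$$u(t,x)=\Phi^{-1}(H_tg(x)),\qquad U(t,r)=\Phi^{-1}\Big(\frac{1+H_tw(r)}2\Big).$$
Both are continuous for $t\ge0$ and smooth for $t>0$. We have $U\ge0$ for $r\ge0$, and there is a constant $A$ with $|u|\le A$ and $\|\nabla u\|\le A$. Writing primes for derivatives in $r$, the heat equation becomes
$$2\partial_tu=\Delta u-u\|\nabla u\|^2,\qquad2\partial_tU=U''-U(U')^2.\tag{7}$$
Since $\gamma^{-1}(H_tw)=2U$ for $r\ge0$, we must show that
$$u(t,x)-u(t,x')\le2U\big(t,\tfrac12\|x-x'\|\big).\tag{8}$$
This holds at $t=0$ by hypothesis.

*Step 3: maximum principle.* Let $\chi(x)=\sqrt{1+\|x\|^2}$, so that $\|\nabla\chi\|\le1$ and $\nabla^2\chi\preceq I$. Put $A_1=d+A(2A+1)+1$. For $\kappa\in(0,1)$ consider
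$$\Psi(t,x,x')=u(t,x)-u(t,x')-2U\big(t,\tfrac12\|x-x'\|\big)-\kappa\big(\chi(x)+\chi(x')+A_1t\big).$$
Suppose $\Psi$ is positive somewhere. It tends to $-\infty$ at infinity, so it attains a positive maximum on $[0,\infty)\times\mathbb R^{2d}$. At the maximum we have $t>0$, $x\ne x'$ and
$$u(x)-u(x')-2U>0,\tag{9}$$
where we suppress $t$ and the argument of $U$.

Let $e=(x-x')/\|x-x'\|$. The first-order conditions in space are
$$\nabla u(x)=U'e+\kappa\nabla\chi(x),\qquad\nabla u(x')=U'e-\kappa\nabla\chi(x').$$
Hence $\|\nabla u(x)\|^2$ and $\|\nabla u(x')\|^2$ each differ from $(U')^2$ by at most $\kappa(2A+1)$.

Complete $e$ to an orthonormal basis $e,e_2,\dots,e_d$. Moving $(x,x')$ in the direction $(e,-e)$ increases $\frac12\|x-x'\|$ at unit speed. Moving it in a direction $(e_i,e_i)$ leaves the distance unchanged. The second derivatives of $\Psi$ in these $d$ directions are nonpositive, and summing them gives
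$$\Delta u(x)-\Delta u(x')-2U''\le2d\kappa.$$
Using (7) and then (9), we obtain
$$0=2\partial_t\Psi\le2d\kappa-(U')^2\big(u(x)-u(x')-2U\big)+2\kappa A(2A+1)-2\kappa A_1\le-2\kappa.$$
This is a contradiction, so $\Psi\le0$ everywhere. Letting $\kappa\to0$ proves (8). ∎

**Lemma B.2 (Gaussian contraction coefficient).** Let $\mathcal K$ be a Markov kernel with $\bar{\mathsf G}(\mathcal K(x,\cdot),\mathcal K(x',\cdot))\le\theta$ for all $x,x'$ in a Borel set $E$. Then $\bar{\mathsf G}(\rho\mathcal K,\nu\mathcal K)\le\theta\,\bar{\mathsf G}(\rho,\nu)$ for all laws $\rho,\nu$ on $E$.

*Proof.* Put $t=\bar{\mathsf G}(\rho,\nu)$. Fix an event $A$ and let $g=\mathcal K(\cdot,A)$. We must show $\bar{\mathsf G}(\rho(g),\nu(g))\le\theta t$.

Let $p_0=\inf_Eg$ and $p_1=\sup_Eg$. Since $\mathcal B_\theta$ is closed, $\bar{\mathsf G}(p_0,p_1)\le\theta$. Both $\rho(g)$ and $\nu(g)$ lie in $[p_0,p_1]$, which settles the case $t=1$. So assume $t<1$ and $\rho(g)\ne\nu(g)$.

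Write $g=p_0+(p_1-p_0)g_0$ on $E$, with $0\le g_0\le1$. The function $g_0$ is an average of indicators of its level sets, so (F3) gives $(\rho(g_0),\nu(g_0))\in\mathcal B_t$. These two numbers are distinct and $t<1$. They therefore equal $\Phi(z)$ and $\Phi(z')$ for finite $z,z'$ with $\gamma(|z-z'|)\le t$.

The step function $k=p_0+(p_1-p_0)\mathbf 1_{(0,\infty)}$ on $\mathbb R$ has modulus $\theta\operatorname{sgn}$. It satisfies $H_1k(z)=\rho(g)$ and $H_1k(z')=\nu(g)$. Since $H_1\operatorname{sgn}=2\Phi-1$, Lemma B.1 gives
$$\bar{\mathsf G}(\rho(g),\nu(g))\le\theta\big(2\Phi(\tfrac12|z-z'|)-1\big)\le\theta t.\qquad∎$$

*Proof of Theorem 3.2.* Write $\Pi=\Pi_{[-R,R]}$. The transition operator of the model chain is
$$Qw=\big(H_{\tau^2}(w\circ\Pi)\big)\circ\psi.$$
It maps $\mathcal W$ to itself, and $\theta_K(\cdot)=Q^K\operatorname{sgn}$.

Suppose a Borel function $g:\mathcal C\to[0,1]$ has modulus $w$. Since $\|\Pi_{\mathcal C}x-\Pi_{\mathcal C}x'\|\le\min\{\|x-x'\|,2R\}$, the function $g\circ\Pi_{\mathcal C}$ has modulus $w\circ\Pi$ on $\mathbb R^d$. By Lemma B.1, $H_{\tau^2}(g\circ\Pi_{\mathcal C})$ has modulus $H_{\tau^2}(w\circ\Pi)$, which is nondecreasing. So if $h$ has expansion $\psi$, the function
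$$x\mapsto\mathbb E\,g\big(\Pi_{\mathcal C}(h(x)+\tau W)\big)$$
has modulus $Qw$.

Every indicator $\mathbf 1_A$ has modulus $\operatorname{sgn}$. By induction, $\mathcal K(\cdot,A)$ has modulus $\theta_K(\cdot)$. For random maps, condition on them and average using (F3). Lemma B.2 now gives (2).

The function $\gamma$ is concave with $\gamma(0)=0$, so $\theta\gamma(\mu)\le\gamma(\theta\mu)$. Together with $\bar{\mathsf G}\le1$, this gives (3).

For equality, run the model chain from $\rho=\frac{1+t}2\delta_r+\frac{1-t}2\delta_{-r}$ and from its mirror image $\nu$. Since $\bar{\mathsf G}(\frac{1+t}2,\frac{1-t}2)=t$, we have $\bar{\mathsf G}(\rho,\nu)=t$. Neither output has an atom at $0$, so they give $(0,R]$ the probabilities $\frac12(1\pm t\theta_K(r))$. The left side of (2) is therefore at least $t\theta_K(r)$. ∎

## Appendix C. Proof of Theorem 3.3

**General bounds.** By (6), $Q$ preserves inequalities on $[0,R]$ between bounded odd functions. Also $Qw$ is monotone in $\psi$ on $[0,R]$ for $w\in\mathcal W$. By induction, increasing $\psi$ on $[0,R]$ increases every $\theta_K$.

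Since $Q^k\operatorname{sgn}\le\theta_k\operatorname{sgn}$ on $[0,R]$, we have $\theta_{j+k}\le\theta_j\theta_k$. Moreover $\theta_0=1$ and $\theta_1=2\Phi(\psi(R)/\tau)-1<1$. So $(\theta_k)$ is nonincreasing and $1\le N<\infty$.

The exponential bound is a discrete form of a standard estimate in reliability theory [21]. Let $\Sigma_k=\sum_{j\ge k}\theta_j$. Submultiplicativity gives $\Sigma_k\le N\theta_k$. Hence $\Sigma_{k+1}\le(1-1/N)\Sigma_k$ and $\Sigma_k\le Ne^{-k/N}$. For $K\ge\ell:=\lceil N\rceil$,
$$N\theta_K\le\ell\theta_K\le\Sigma_{K-\ell+1}\le Ne^{1-K/N}.$$
For $K<N$ the bound $\theta_K\le e^{1-K/N}$ is trivial.

**Embedding in a diffusion.** Suppose $\psi(r)=cr$ on $[0,R]$, with $c\ge1$. Let $X_t$ be the diffusion with linear drift and constant noise for which $X_1\sim\mathcal N(cx,\tau^2)$ given $X_0=x$. Let $\mathcal A$ be its generator and $\zeta$ its hitting time of $0$.

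Let $v$ be bounded, odd and constant on $[R,\infty)$. By symmetry and the strong Markov property,
$$Qv(x)=\mathbb E_xv(X_1)=\mathbb E_xv(X_{1\wedge\zeta}),\qquad x\in[0,R].$$
In particular $Q\operatorname{sgn}(x)=\mathbb P_x(\zeta>1)$. Call $v$ *admissible* if it is also nondecreasing, $C^1$ and piecewise $C^2$, so that Itô's formula applies.

*Upper bound.* Let $v$ be admissible with $\mathcal Av=-1$ on $(0,R)$, and put $p=\int_0^1\mathbb P_R(X_t<R)\,dt$. For $x\in(0,R]$,
$$v(x)-Qv(x)=\int_0^1\mathbb P_x(\zeta>t,\ X_t<R)\,dt\ge p-\mathbb P_x(\zeta\le1).$$
Thus $V=v+\operatorname{sgn}$ satisfies $V-QV\ge p\operatorname{sgn}$ on $[0,R]$. Apply $Q^k$, evaluate at $R$ and sum over $k$. Since $Q^kV(R)\ge0$,
$$N\le(1+v(R))/p.\tag{10}$$

*Lower bound.* Let $v$ be odd and nondecreasing with $v(R)>0$. Since $v\le v(R)\operatorname{sgn}$ on $[0,R]$,
$$Qv\ge e^{-\lambda}v\text{ on }[0,R]\quad\Longrightarrow\quad\theta_K\ge e^{-\lambda K}.\tag{11}$$
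The premise holds if $v$ is admissible, $\lambda\ge0$ and $\mathcal Av\ge-\lambda v$ on $(0,R)$. Indeed, $e^{\lambda t}v(X_{t\wedge\zeta})$ is then a submartingale.

**Part 2.** Here $\mathcal Av=\frac{\tau^2}2v''$ and $p=\frac12$. In (10), take $v(x)=(2Rx-x^2)/\tau^2$ on $[0,R]$. In (11), take $v(x)=\sin(\frac{\pi x}{2R})$ on $[0,R]$, with $\lambda=\pi^2\tau^2/(8R^2)$.

**Part 1.** Let $c=1+\eta L=e^a$. Then $\psi(r)\le cr$ on $[0,R]$, with equality if $M\ge LR$. It therefore suffices to treat $\psi(r)=cr$.

Since $\beta=(c^2-1)R^2/(2\tau^2)$, we may rescale space so that $R=\sqrt\beta$ and $\tau^2=(c^2-1)/2$. Then
$$\mathcal Av=\tfrac a2e^{-x^2}(e^{x^2}v')',\qquad X_t\sim\mathcal N\big(e^{at}x,\tfrac12(e^{2at}-1)\big).$$
Let $F(x)=\int_0^xe^{-z^2}dz$. The bound $F(z)\le z$ gives $\Gamma\le e^\beta-1$. For a continuous $q\ge0$ on $[0,R]$, define
$$v_q(x)=\frac2a\int_0^RF(x\wedge z)\,q(z)\,e^{z^2}dz\quad(x\ge0),$$
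and extend it oddly. On $[0,R]$ we have $v_q'(x)=\frac2ae^{-x^2}\int_x^Rq(z)e^{z^2}dz$. So $v_q$ is admissible and $\mathcal Av_q=-q$ on $(0,R)$.

For the upper bound take $q=1$, so that $v_1(R)=\Gamma/a$. With $Z$ standard normal,
$$p=\int_0^1\Phi\Big(-\sqrt{2\beta\tanh(at/2)}\Big)dt\ge\int_0^1\Phi(-\sqrt{a\beta t})\,dt=\frac12\mathbb E\min\Big\{1,\frac{Z^2}{a\beta}\Big\}.$$
The last expectation is at least $\mathbb E\frac{Z^2}{a\beta+Z^2}$. By Cauchy–Schwarz, this is at least $(\mathbb EZ^2)^2/\mathbb E[Z^2(a\beta+Z^2)]=1/(a\beta+3)$. Now (10) gives the bound on $N$.

For the first lower bound take $q=F$. On $[0,R]$ we have $F(x\wedge z)\ge F(x)F(z)/F(R)$, so
$$v_F(x)\ge\frac{2F(x)}{aF(R)}\int_0^RF(z)^2e^{z^2}dz\ge\frac{2\Gamma}{3a}F(x).$$
To see the second inequality, substitute $\xi=F(z)$. The measure $F(z)e^{z^2}dz$, of mass $\Gamma/2$, becomes $\xi\,d\xi$ times the increasing weight $e^{2z^2}$. The mean of $\xi$ under it is thus at least its mean under $\xi\,d\xi$ on $[0,F(R)]$, which is $\frac23F(R)$. Hence $\mathcal Av_F=-F\ge-\frac{3a}{2\Gamma}v_F$, and (11) applies.

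For the second lower bound take $v=F\circ\Pi$. Since $F(R)/F(\infty)=\operatorname{erf}\sqrt\beta$, we have $v\ge(\operatorname{erf}\sqrt\beta)F$ on $[0,\infty)$. The function $F$ is bounded and $\mathcal AF=0$, so $\mathbb E_xF(X_{1\wedge\zeta})=F(x)$. Thus $Qv\ge(\operatorname{erf}\sqrt\beta)v$ on $[0,R]$, and (11) applies again.

**Part 3.** For $w\in\mathcal W$ we have $w\circ\Pi\le w$ on $[0,\infty)$. By (6) and induction, removing the projection can only increase $\theta_K(r)$. Without it, $Y_K\sim\mathcal N\big(c^Kr,\tau^2\frac{1-c^{2K}}{1-c^2}\big)$, which gives the claim.

**Part 4.** Let $b_0=\mathbf 1_{(0,\infty)}$ and $b_k(y)=\Phi\big(\frac{y+k\eta M}{\tau\sqrt k}\big)$. We claim that $Q^k\operatorname{sgn}\le b_k$ on $[0,\infty)$. This is clear for $k=0$. If it holds for $k$, then $(Q^k\operatorname{sgn})\circ\Pi\le b_k$ on all of $\mathbb R$, because the left side is nonpositive on $(-\infty,0]$. Hence $Q^{k+1}\operatorname{sgn}(r)\le H_{\tau^2}b_k(r+\eta M)=b_{k+1}(r)$ for $r\ge0$.

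Take $k=\lceil R/(\eta M)\rceil$, so that $x=k\eta M/R\in[1,2]$. Then
$$\frac{(R+k\eta M)^2}{k\tau^2}=\frac{(1+x)^2}{2x}\cdot\frac{MR}{\sigma^2}\le\frac{9MR}{4\sigma^2}.$$
Thus $1-\theta_k\ge\Phi(-\frac{3\sqrt{MR}}{2\sigma})$. Submultiplicativity gives $N\le k/(1-\theta_k)$, and $\eta k\le2R/M$. ∎

## Appendix D. Proof of Theorem 3.4

We use the telescoping argument of Markov chain perturbation theory [22], applied in the metric $\mathsf G$ and to blocks of steps. Write $P=P_{\mathcal D}$ and $P'=P_{\mathcal D'}$. The maps $h_{\mathcal D}$ and $h_{\mathcal D'}$ differ pointwise by at most $s=2\eta SM/n$.

Let $B=\lfloor N\rfloor$, $t_j=\min\{jB,T\}$ and $\xi_j=\nu_0P^{T-t_j}(P')^{t_j}$. Then $\xi_0=\nu_0P^T$, and $\xi_j=\nu_0(P')^T$ for $jB\ge T$.

For $jB<T$, the runs that define $\xi_j$ and $\xi_{j+1}$ differ in one block of at most $B$ steps. Both then take $jB$ steps of $P'$. By (F2) and (3),
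$$\mathsf G(\xi_j,\xi_{j+1})\le\theta_{jB}\sqrt B\,s/\tau.$$
Since $(\theta_k)$ is nonincreasing, $\sum_{j\ge0}\theta_{jB}\le1+(N-1)/B\le2$. The triangle inequality gives
$$\mathsf G(\nu_0P^T,\nu_0(P')^T)\le2\sqrt N\,s/\tau=\mu_0.$$

By (3), each of these two laws is within $\gamma^{-1}(\theta_T)$ of its stationary law. Letting $T\to\infty$ gives $\mathsf G(\nu_{\mathcal D},\nu_{\mathcal D'})\le\mu_0$. Since $\nu_{\mathcal D'}P'=\nu_{\mathcal D'}$, the remaining claims follow from (3) and (F1). ∎

For cyclic batches of size $b$, a block uses the changed record at most $Nb/n+1$ times. Each use has sensitivity $2\eta M/b$, and the other steps have sensitivity zero. By (F2), the factor $\sqrt B\,s/\tau$ becomes $\frac{2\eta M}{b\tau}\sqrt{Nb/n+1}$. This gives the value of $\mu_0$ in Section 3.3, where $\nu_{\mathcal D}$ now denotes the stationary law of one epoch.

## Appendix E. Proof of Proposition 3.5

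Let $\mathcal C=[-R,R]$, and let records take values in $\{0,1\}$. Set $f(\cdot;0)=f_\psi$ and $f(x;1)=-Mx$. Both losses belong to the class. Take $\mathcal D=(1,0,\dots,0)$ and $\mathcal D'=(0,\dots,0)$. Then
$$h_{\mathcal D'}=\psi,\qquad h_{\mathcal D}(x)=\big(1-\tfrac1n\big)\psi(x)+\tfrac1n(x+\eta M).$$
Both maps are nondecreasing, and they send $\mathcal C$ into $I=[-R-\eta M,R+\eta M]$. The difference $h_{\mathcal D}-\psi$ is nonnegative on $\mathcal C$ and at least $\eta M/n$ on $[-R,0]$.

Running the two chains from the same point with the same noise shows that $\nu_{\mathcal D}$ stochastically dominates $\nu_{\mathcal D'}$. By uniqueness, $\nu_{\mathcal D'}$ is symmetric.

Let $w=Q^K\operatorname{sgn}$ and $V=H_{\tau^2}(w\circ\Pi)$. The Stieltjes measure of $w\circ\Pi$ has mass $2\theta_K$ and is supported in $[-R,R]$. So $V'\ge2\theta_K\phi_{\tau^2}(2R+\eta M)$ on $I$. Using stationarity, then domination, then the oddness of $V\circ\psi$,
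$$\rho_K(\operatorname{sgn})=\nu_{\mathcal D}(w)=\nu_{\mathcal D}(V\circ h_{\mathcal D})\ge\nu_{\mathcal D'}(V\circ h_{\mathcal D})=\nu_{\mathcal D'}(V\circ h_{\mathcal D}-V\circ\psi).$$
Since $\nu_{\mathcal D'}([-R,0])\ge\frac12$, the right side is at least $2c_0\theta_K/n$, where $c_0=\frac12\eta M\phi_{\tau^2}(2R+\eta M)$.

As $\nu_{\mathcal D'}(\operatorname{sgn})=0$, we get $\mathrm{TV}(\rho_K,\nu_{\mathcal D'})\ge c_0\theta_K/n$. The two claims follow from $\mathsf G\ge\mathrm{TV}$ and from Pinsker's inequality, $d_\alpha\ge2\,\mathrm{TV}^2$. ∎

## Appendix F. Proof of Corollary 3.6

We use two known inequalities, valid for $p\ge2$.

- For $Z$ standard normal, $\|e^{\mu Z-\mu^2/2}-1\|_p^2\le e^{(p-1)\mu^2}-1$. This is Gaussian hypercontractivity from $L^2$ to $L^p$ [23], applied to $e^{bZ-b^2/2}-1$ with $b=\mu\sqrt{p-1}$.
- If $\mathbb EX=0$, then $\|1+X\|_p^2\le1+(p-1)\|X\|_p^2$ [24].

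Let $p=\max\{\alpha,2\}\le2\alpha$. Data processing gives $\varepsilon\le\varepsilon_0$. It therefore suffices to prove $\varepsilon\le10p^2\theta_K^2\varepsilon_0$ when $10p^2\theta_K^2<1$.

Put $\mu=\gamma^{-1}(\theta_K)$. The function $\gamma^{-1}$ is convex, $\gamma^{-1}(\frac12)<1.4$ and $\theta_K<\frac12$. Hence $\mu^2\le8\theta_K^2$, and so $(p-1)\mu^2\le\frac15$. Since $e^x-1\le\frac54x$ on $[0,\frac15]$,
$$e^{(p-1)\mu^2}-1\le10p\,\theta_K^2.$$

Let $\mathcal K=P_{\mathcal D'}^K$, and let $(\rho,\nu)$ be $(\nu_{\mathcal D},\nu_{\mathcal D'})$ in either order. Write $\rho-\nu=\delta(\xi_+-\xi_-)$, where $\xi_\pm$ are probability measures and $\delta=\mathrm{TV}(\rho,\nu)$. Pinsker's inequality gives $2\delta^2\le\varepsilon_0$.

By (3), $\mathsf G(\xi_\pm\mathcal K,\nu\mathcal K)\le\mu$, so the densities $\ell_\pm=d(\xi_\pm\mathcal K)/d(\nu\mathcal K)$ exist. Apply (F1) to the convex function $|x-1|^p$, and then the first inequality above. This gives $\|\ell_\pm-1\|_p^2\le10p\theta_K^2$, with norms taken under $\nu\mathcal K$.

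The density of $\rho\mathcal K$ is $1+X$, where $X=\delta(\ell_+-\ell_-)$. The variable $X$ has mean zero and $\|X\|_p^2\le40p\delta^2\theta_K^2\le20p\theta_K^2\varepsilon_0$. By the second inequality,
$$D_\alpha(\rho\mathcal K\|\nu\mathcal K)\le D_p(\rho\mathcal K\|\nu\mathcal K)=\frac p{2(p-1)}\log\|1+X\|_p^2\le\frac p2\|X\|_p^2\le10p^2\theta_K^2\varepsilon_0.\qquad∎$$
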